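# Online Learning under Bursty Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgets and queues restrict what a system does on average, and a good decision may violate such constraints for long stretches of time. We determine the price of competing with such a decision in online convex optimization with adversarial nonlinear constraints. Our method, Relative Backlog Leader (RBL), has regret at most $7\sqrt T$. If the benchmark is feasible on average over windows of length $K$, the violation on every time interval is $\tilde O(\sqrt T+K)$. If the benchmark's own violation on every interval is at most $D$, the violation in dimension $n$ is $\tilde O(\sqrt T+\min\{D^{2/3}T^{1/3},D\sqrt n\})$. Lower bounds on the sum of regret and violation match both rates up to logarithmic factors. The previous dimension-free bounds, proved for the easier problem without costs, were $\sqrt{KT}$ and $\sqrt T+D^{1/3}T^{2/3}$. RBL uses first-order feedback and needs no strictly feasible point. A variant that knows neither $K$ nor $D$ attains the same rates for the sum of regret and final violation.

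## 1 Introduction

Learning algorithms increasingly run inside systems with limited resources, such as advertising markets, data centers and communication networks. The limits in these systems are seldom instantaneous. A server may fall behind at noon and catch up at night, and a bidder may overspend on one day and save on the next.

In the online model of this situation, a learner picks $x_t\in\mathcal X$ in round $t$. The environment then picks a cost $f_t$ and constraints $g_t=(g_{t,1},\dots,g_{t,m})$, whose positive values are violations. The natural benchmark is the best decision that satisfies the time-averaged constraints, that is, the best point of

$$\mathcal C_T=\Big\{x\in\mathcal X:\ \sum_{t=1}^Tg_t(x)\le0\Big\}.$$

Mannor et al. (2009) showed that no algorithm has both sublinear regret and sublinear violation against this benchmark. Kolev et al. (2023) recover $O(\sqrt T)$ regret, with feasibility measured at the last iterate. They assume that each feasible set lies in a polyhedron determined by the learner's earlier decisions. Much other work keeps only the decisions that are feasible in every round, and there may be none.

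We determine how the difficulty grows between the always-feasible benchmark and $\mathcal C_T$. Performance is measured by

$$\mathrm{Reg}_t(u)=\sum_{s=1}^t\big(f_s(x_s)-f_s(u)\big),\qquad \mathrm{Vio}_T=\max_i\max_I\sum_{t\in I}g_{t,i}(x_t),\tag{1}$$

where $I$ ranges over all intervals of $\{1,\dots,T\}$, including the empty one. The *backlog* is defined by $b_0=0$ and $b_t=[b_{t-1}+g_t(x_t)]_+$. Its $i$th entry is the largest violation of constraint $i$ on an interval ending at $t$. Hence $\mathrm{Vio}_T=\max_t\|b_t\|_\infty$ and $b_T\ge\sum_tg_t(x_t)$. Positive parts and inequalities between vectors are taken entrywise.

**Assumption 1.1.** **1)** $\mathcal X$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$. **2)** All $f_t$ and $g_{t,i}$ are convex and $1$-Lipschitz on $\mathcal X$. **3)** $g_{t,i}\le1$ on $\mathcal X$.

**Assumption 1.2 (Interaction protocol).** The horizon $T\ge2$ is known. In round $t$:

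1. the learner plays $x_t\in\mathcal X$;
2. the environment selects $f_t$ and $g_t$, possibly after seeing $x_t$;
3. the learner receives $g_t(x_t)$, a subgradient $\nabla_t$ of $f_t$ at $x_t$, and a matrix $J_t$ whose $i$th row is a subgradient of $g_{t,i}$ at $x_t$. These subgradients have norm at most $1$.

Both assumptions hold throughout. We place no restriction on how the constraints change. Our bounds depend only on how the constraints behave at the benchmark.

**Definition 1.3 (Benchmarks).** The *window benchmark* $\mathcal W_K$ consists of all $u\in\mathcal X$ with $\sum_{t=(j-1)K+1}^{jK}g_t(u)\le0$ for every $1\le j\le T/K$. The *burst benchmark* is $\mathcal U_D=\{u\in\mathcal X:\mathrm{Bur}(u)\le D\}$, where

$$\mathrm{Bur}(u)=\max_i\max_I\sum_{t\in I}g_{t,i}(u).$$

Thus $\mathcal W_1=\mathcal U_0$ is the always-feasible set, and $\mathcal W_T=\mathcal C_T$. The burst benchmark applies the same measure of violation to the learner and to its competitor. We use $\tilde O$ to hide powers of $\log T$ and $\log(2m)$.

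### 1.1 Related Work

For the always-feasible benchmark, Neely and Yu (2017) obtained $O(\sqrt T)$ regret and violation under Slater's condition. Sinha and Vaze (2024) removed that condition at the cost of a logarithmic factor. Balasundaram et al. (2026) and Sarkar and Chakrabartty (2026) exploit the geometry of nested feasible sets in fixed dimension. Against $\mathcal C_T$ itself, Castiglioni et al. (2022) guarantee a fraction of the optimal reward when a strictly feasible decision exists.

Liakopoulos et al. (2019) introduced the window benchmark with sliding windows, which gives a subset of $\mathcal W_K$. They obtain regret $O(\sqrt T+KT/V)$ and violation $O(\sqrt{VT})$ for a tuning parameter $V$. Bounded bursts are a standard traffic model in network calculus and adversarial queueing (Cruz, 1991; Borodin et al., 2001; Liang and Modiano, 2018). Sinha and Vaze (2024) study windows and bursts without costs, using the violation in (1). They prove the bounds $O(\sqrt{KT})$ and $O(\sqrt T+D^{1/3}T^{2/3})$, respectively.

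The closest recent work concerns budget pacing. Braverman et al. (2025) prove the rate $\tilde\Theta(T/\sqrt K+\sqrt{KT})$ against a benchmark that may change its decision in every window. Braverman et al. (2026) consider $F$ experts with full information. They obtain regret $O((D+\sqrt T)\sqrt{\log F})$ against experts whose cumulative spending stays within distance $D$ of a given schedule. Our term $D\sqrt n$ is the convex counterpart of this bound, and the discovery that $D$ can enter additively is theirs. Applying their bound to a net of $\mathcal X$ does not give dimension-free rates.

We borrow several ideas. Lemma 2.3 is the usual stability argument for follow-the-regularized-leader (Hazan, 2016). Our restarts are a discrete version of the exponential Lyapunov function of Sinha and Vaze (2024). Appendix A uses the volume argument of Blum and Kalai (1999), and Appendix B uses the weighted entropy of Bubeck et al. (2019). Our lower bound adapts the spend-or-save constructions of Mannor et al. (2009) and Braverman et al. (2025), including the idea of a randomly drifting price, to a fixed decision in the Euclidean ball.

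### 1.2 Main Contributions

The table lists the rates for the sum of regret and violation, without logarithmic factors.

| Benchmark | Earlier upper bound | Optimal rate (this paper) |
|---|---|---|
| $\mathcal W_K$, any $n$ | $\sqrt{KT}$, without costs | $\sqrt T+K$ |
| $\mathcal U_D$, $n\ge(T/D)^{2/3}$ | $\sqrt T+D^{1/3}T^{2/3}$, without costs | $\sqrt T+D^{2/3}T^{1/3}$ |
| $\mathcal U_D$, $n\le(T/D)^{2/3}$ | $\sqrt{nT}+D\sqrt n$, budget pacing over a net | $\sqrt T+D\sqrt n$ |

1. In each case the regret is at most $7\sqrt T$, independently of $K$, $D$, $n$ and $m$. Only the violation pays for the stronger benchmark (Theorem 3.2).
2. Windows of length $\sqrt T$ and bursts of size $T^{1/4}$ preserve the $\tilde O(\sqrt T)$ rate in every dimension. Neither exponent can be increased (Theorem 4.1).
3. One algorithm adapts to every $u\in\mathcal X$ without knowing $K$ or $D$. Given a strictly feasible point, it ends with no cumulative violation (Theorem 3.4 and Corollary 3.5).

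### 1.3 Outline

Section 2 introduces RBL and bounds a weighted sum of regret and backlog. Section 3 separates the two quantities and states the main results. Section 4 proves the lower bounds, and Section 5 gives examples. Two proofs are deferred to the appendices.

## 2 Online Learning with a Fixed Price on the Backlog

### 2.1 Primal-Dual Methods

We begin with the motivation for the algorithm. A primal-dual method charges the constraints at a price $\lambda_t=b_{t-1}/\rho$, for some scale $\rho$. Its analysis leaves the term $\sum_t\lambda_t^\top g_t(u)$. The price can move by $K/\rho$ during a window, so this term can be of order $KT/\rho$ even when $u\in\mathcal W_K$. Balancing it against $\rho$ gives $\sqrt{KT}$.

RBL instead penalizes the *difference* between the learner's backlog and the backlog of a candidate $x$. It plays the candidate against which it has so far done worst. At that candidate, the next round cannot increase either the regret or the penalized difference, so the term above never appears. The difficulty is that the resulting objective need not be concave in $x$. We restore concavity by adding a regularizer once per block of rounds.

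### 2.2 Relative Backlog Leader (RBL)

Fix an integer $\ell\ge1$ and a level $D\ge0$. Block $j$ consists of rounds $(j-1)\ell+1,\dots,j\ell$. Let $\mathcal U_{\ell,D}$ be the set of $u\in\mathcal X$ with $\sum_{t\in I}g_t(u)\le D$ whenever $I$ is a union of consecutive complete blocks. Then $\mathcal W_K=\mathcal U_{K,0}$, and $\mathcal U_D\subseteq\mathcal U_{\ell,D}$ for every $\ell$.

We use the linearized constraints

$$\hat g_t(x)=g_t(x_t)+J_t(x-x_t)\le g_t(x).$$

The blockwise backlogs of the learner and of a candidate $x$ start at $v_0=q_0(x)=0$ and satisfy

$$v_j=\Big[v_{j-1}+\sum_{s\in\text{block }j}g_s(x_s)\Big]_+,\qquad q_j(x)=\Big[q_{j-1}(x)+\sum_{s\in\text{block }j}\hat g_s(x)\Big]_+.$$

Each entry is the largest sum over a possibly empty run of blocks ending with block $j$. In particular, $q_{j,i}$ is convex and nonnegative.

For $R>0$ and $W\in\mathbb R^m$, define a penalty and a probability vector by

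$$\varphi(W)=R\ln\Big(\frac1m\sum_i\cosh\frac{[W_i]_+}R\Big),\qquad \omega_i(W)=\frac{\cosh([W_i]_+/R)}{\sum_{i'}\cosh([W_{i'}]_+/R)}.\tag{2}$$

For $0\le t\le T$, write $k=\lfloor t/\ell\rfloor$ and set

$$y_t(x)=\sum_{s=k\ell+1}^tJ_s(x_s-x),\qquad W_t(x)=v_k-q_k(x)+y_t(x).$$

We call $W_t(x)$ the *relative backlog*. The domain and the objective are

$$\mathcal K_t=\{x\in\mathcal X:\ q_j(x)\le D\text{ for all }j\le k\},$$

$$\Phi_t(x)=\eta\sum_{s=1}^t\nabla_s^\top(x_s-x)+\varphi(W_t(x))-\frac2R\sum_{j=0}^k\sum_i\omega_i(v_j)\,q_{j,i}(x)^2-\rho\|x\|^2.\tag{3}$$

> **Algorithm 1: Relative Backlog Leader (RBL)**
>
> **Input:** $\ell$, $D$ and a cost weight $\eta\ge0$.
>
> **Initialization:** $R=3(D+2\ell)+D\sqrt{T/\ell}$ and $\rho=\sqrt T+(1+\ln m)R$.
>
> **For** $t=1,\dots,T$:
> 1. **Play** $x_t=\arg\max_{x\in\mathcal K_{t-1}}\Phi_{t-1}(x)$.
> 2. **Observe** $\nabla_t$, $g_t(x_t)$ and $J_t$.
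> 3. **Update** $\mathcal K_t$ and $\Phi_t$.

The sets $\mathcal K_t$ are compact, convex and decreasing. They contain $\mathcal U_{\ell,D}$ because $\hat g_t\le g_t$. If $\mathcal K_t$ is empty, so is the benchmark, and the algorithm plays arbitrarily. By Lemma 2.4 below, each round requires one strongly concave maximization.

### 2.3 Structural Result

**Theorem 2.1 (Structural).** Let $0\le\eta\le\rho/\sqrt T$. For every $u\in\mathcal U_{\ell,D}$ and $t\le T$, Algorithm 1 guarantees

$$\eta\,\mathrm{Reg}_t(u)+\|b_t\|_\infty\le7\rho.\tag{4}$$

Taking $\eta=0$ gives $\mathrm{Vio}_T\le7\rho$ for the problem without costs. The choice $\eta=1$ is always allowed.

### 2.4 Proof of Theorem 2.1

We first record the properties of the penalty.

**Claim 2.2.** The functions in (2) satisfy the following.

i) $\varphi$ depends only on $[W]_+$, is nondecreasing, and is $1$-Lipschitz for $\|\cdot\|_\infty$. Also $\varphi(0)=0$ and $\varphi(W)\ge\max_iW_i-R\ln(2m)$.

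ii) Along a line with direction $\delta$, $\varphi$ is $C^1$ and piecewise $C^2$. Its second derivative is at most $\frac1R\sum_i\omega_i(W)\delta_i^2$.

iii) If $\|W-W'\|_\infty\le R/3$, then $\omega(W)\le2\omega(W')$.

*Proof.* The function $c(s)=\cosh([s]_+)$ is $C^1$. It satisfies $c(s)\ge e^s/2$ and $0\le c'\le c$, which gives i). It satisfies $c''\le c$ for $s\ne0$, which gives ii) because $(\ln S)''\le S''/S$ for positive $S$. Finally, $\ln c$ is $1$-Lipschitz. So the numerator and the denominator of $\omega_i$ each change by a factor of at most $e^{1/3}$, and $e^{2/3}<2$. ∎

The next lemma is also used in both appendices. We call $\Phi$ *$\mu$-strongly concave* for a seminorm if, for all $\alpha\in[0,1]$,

$$\Phi((1-\alpha)z+\alpha z')\ge(1-\alpha)\Phi(z)+\alpha\Phi(z')+\tfrac\mu2\alpha(1-\alpha)\|z-z'\|^2.$$

**Lemma 2.3 (Stability).** Let $\Phi$ be $\mu$-strongly concave on a convex set, with maximizer $z^\star$. If $\Psi(z)\le\Phi(z)+L\|z-z^\star\|$ on this set, then $\sup\Psi\le\Phi(z^\star)+L^2/(2\mu)$.

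*Proof.* Apply the definition to $z^\star$ and $z$, use maximality, divide by $\alpha$ and let $\alpha\to0$. This gives $\Phi(z)\le\Phi(z^\star)-\frac\mu2\|z-z^\star\|^2$. Now use $Ls-\mu s^2/2\le L^2/(2\mu)$. ∎

**Lemma 2.4 (Main).** The function $\Phi_t$ is $\rho$-strongly concave on $\mathcal K_t$.

*Proof.* Put $w=\omega(v_k)$. For $a\in[0,D]^m$ and $y\in[-2\ell,2\ell]^m$, let

$$H(a,y)=\varphi(v_k-a+y)-\frac2R\sum_iw_i(a_i^2+y_i^2).$$

On this box, $\|y-a\|_\infty\le D+2\ell\le R/3$. By Claim 2.2 ii) and iii), the second derivative of $H$ in a direction $(\dot a,\dot y)$ is at most

$$\frac2R\sum_iw_i(\dot y_i-\dot a_i)^2-\frac4R\sum_iw_i(\dot a_i^2+\dot y_i^2)\le0.$$

So $H$ is concave. It is also nonincreasing in each $a_i$, since $\varphi$ is nondecreasing and $a_i\ge0$.

On $\mathcal K_t$, the entries of $q_k$ are convex with values in $[0,D]$. The entries of $y_t$ are affine with values in $[-2\ell,2\ell]$. Therefore $x\mapsto H(q_k(x),y_t(x))$ is concave on $\mathcal K_t$. Moreover,

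$$\varphi(W_t(x))-\frac2R\sum_iw_iq_{k,i}(x)^2=H(q_k(x),y_t(x))+\frac2R\sum_iw_iy_{t,i}(x)^2.$$

Each $y_{t,i}$ has a gradient of norm at most $\ell$. The last term is thus a quadratic whose Hessian has norm at most $4\ell^2/R\le R/9\le\rho$.

In (3), the cost term is affine and the terms with $j<k$ are concave. The term $-\rho\|x\|^2$ is $2\rho$-strongly concave. Adding all terms proves the lemma. ∎

**Claim 2.5.** For all $x\in\mathcal X$, we have $\Phi_t(x)\le\Phi_{t-1}(x)+(1+\eta)\|x-x_t\|$.

*Proof.* Let $W'=W_{t-1}(x)+J_t(x_t-x)$. We show that $[W_t(x)]_+\le[W']_+$.

**Case 1.** If $\ell$ does not divide $t$, then $W_t(x)=W'$.

**Case 2.** If $t=k\ell$, write $v_k=[a]_+$ and $q_k(x)=[a']_+$, where $a$ and $a'$ are the bracketed expressions in their recursions. Then $a-a'=W'$, and $W_t(x)=[a]_+-[a']_+\le[a-a']_+$.

Claim 2.2 i) now gives $\varphi(W_t(x))\le\varphi(W_{t-1}(x))+\|x-x_t\|$. The cost term in (3) grows by at most $\eta\|x-x_t\|$, and the subtracted sum cannot decrease. ∎

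**Bounding the objective.** We have $\Phi_0\le0$ and $\mathcal K_t\subseteq\mathcal K_{t-1}$. Lemmas 2.3 and 2.4 and Claim 2.5 give

$$\max_{\mathcal K_t}\Phi_t\le\frac{T(1+\eta)^2}{2\rho}\le2\rho,\tag{5}$$

where the last step uses $(1+\eta)\sqrt T\le2\rho$.

**Regret.** Evaluate (5) at $u$. Convexity gives $\mathrm{Reg}_t(u)\le\sum_{s\le t}\nabla_s^\top(x_s-u)$. The third term of (3) has absolute value at most $2D^2T/(R\ell)\le2R$. Hence

$$\eta\,\mathrm{Reg}_t(u)+\varphi(W_t(u))\le3\rho+2R.$$

**Backlog.** An interval ending at $t$ consists of a possibly empty run of blocks ending with block $k$, together with at most $2\ell$ other rounds. Therefore

$$b_t\le v_k+2\ell\le W_t(u)+D+4\ell\le W_t(u)+R.$$

By Claim 2.2 i), $\|b_t\|_\infty\le\varphi(W_t(u))+R\ln(2m)+R$. The left side of (4) is thus at most $3\rho+3R+R\ln(2m)\le7\rho$. ∎

## 3 Online Learning under Bursty Adversarial Constraints

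### 3.1 RBL with an Entropic Regularizer

Algorithm 1 pays for a new regularizer in every block. In low dimension, a single entropy term can replace all of them.

Take $\ell=1$, so that $v_t=b_t$. Let $\pi_0$ be the uniform distribution on $\mathcal X$, relative to its affine hull. Write $\bar\pi$ for the mean of a distribution $\pi$. Let $\mathcal P_t$ be the set of distributions with $\mathrm{KL}(\pi\|\pi_0)<\infty$ that are supported on

$$\{x\in\mathcal X:\ q_s(x)\le D+1\text{ for all }s\le t\}.$$

Choose the parameters

$$Z=(D+1)\sqrt{n\ln T\,\ln(2m)},\qquad R=\frac Z{\ln(2m)},\qquad \theta=\frac{(D+1)^2}R,\qquad \rho=\sqrt T+D+1+Z.$$

*Entropic RBL* plays $x_t=\bar\pi_t$, where $\pi_t$ maximizes $\Phi_{t-1}$ over $\mathcal P_{t-1}$ and

$$\Phi_t(\pi)=\eta\sum_{s=1}^t\nabla_s^\top(x_s-\bar\pi)+\varphi(b_t-\mathbb E_\pi q_t)-\theta\,\mathrm{KL}(\pi\|\pi_0)-\rho\|\bar\pi\|^2.\tag{6}$$

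It plays arbitrarily if $\mathcal P_{t-1}$ is empty.

**Theorem 3.1 (Entropic).** Let $0\le\eta\le\rho/\sqrt T$. Entropic RBL satisfies (4) for every $u\in\mathcal U_D$ and $t\le T$.

The proof is in Appendix A.

### 3.2 Restarts

Inequality (4) allows a large backlog only when the regret is very negative. We spend this negative regret on a higher price for the backlog.

The *restarted* version of either algorithm runs in epochs $j=0,1,\dots$. Epoch $j$ uses a fresh copy of the algorithm, still tuned for horizon $T$, with

$$\eta_j=2^{-j}\rho/\sqrt T.$$

The epoch ends at the first block end at which the copy's own backlog has an entry of at least $21\rho$.

### 3.3 Main Contribution

**Theorem 3.2 (Windows and Bursts).** Let $1\le K\le T$ and $0\le D\le T$. Consider any of the following three choices.

(a) The benchmark is $\mathcal W_K$. Use Algorithm 1 with $\ell=K$ and level $0$, so that
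$$\rho=\sqrt T+6(1+\ln m)K.$$

(b) The benchmark is $\mathcal U_D$. Use Algorithm 1 with $\ell=\lfloor D^{2/3}T^{1/3}\rfloor+1$ and level $D$, so that
$$\rho\le\sqrt T+(1+\ln m)\big(10D^{2/3}T^{1/3}+6\big).$$

(c) The benchmark is $\mathcal U_D$. Use Entropic RBL, so that
$$\rho=\sqrt T+(D+1)\Big(1+\sqrt{n\ln T\,\ln(2m)}\Big).$$

If the benchmark set is nonempty, the restarted algorithm guarantees:

- **(regret)** $\mathrm{Reg}_t(u)\le7\sqrt T$ for all $t\le T$ and all $u$ in the benchmark set;
- **(feasibility)** $\mathrm{Vio}_T\le11\rho\log_2(4T)$.

*Proof.* To check $\rho$ in (b), put $\Gamma=D^{2/3}T^{1/3}$. Then $D\le\Gamma$, $\ell\le\Gamma+1$ and $D\sqrt{T/\ell}\le\Gamma$. Hence $R\le10\Gamma+6$.

Fix $u$ in the benchmark set. Epochs begin at block boundaries, so $u$ also belongs to the benchmark set of each copy. Thus (4) holds within every epoch.

**Regret.** The regret in a completed epoch $j$ is at most $-14\rho/\eta_j=-14\cdot2^j\sqrt T$. The regret so far in the current epoch $J$ is at most $7\rho/\eta_J=7\cdot2^J\sqrt T$. The total is at most

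$$7\sqrt T\,\big(2^J-2(2^J-1)\big)\le7\sqrt T.$$

**Feasibility.** The regret in any epoch is at least $-2T$. If $J\ge1$, applying this to epoch $J-1$ gives $7\cdot2^J\sqrt T\le2T$. So there are at most $1+\frac12\log_2T$ epochs.

A backlog grows by at most $\ell\le\rho$ within a block, so no copy's backlog exceeds $22\rho$. Splitting an interval at the epoch boundaries gives

$$\mathrm{Vio}_T\le22\rho\big(1+\tfrac12\log_2T\big)=11\rho\log_2(4T).\qquad∎$$

**Remark 3.3 (Last-iterate feasibility).** Suppose that each $g_t$ is revealed in full. In (a) and (b) we can then also control the feasibility measure of Kolev et al. (2023). Let $D'=K$ in (a) and $D'=D$ in (b). Intersect the domain after round $t$ with

$$\Big\{x:\ \sum_{s=1}^{t'}g_s(x)\le D'\text{ for all }t'\le t\Big\}.$$

The domains remain compact, convex and decreasing within each epoch, and they contain the benchmark. The proofs are therefore unchanged. In addition, $\frac1t\sum_{s\le t}g_s(x_t)\le(D'+1)/t$ for every $t$.

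### 3.4 Unknown Windows and Bursts

Let $K(u)$ be the least $K\le T$ with $u\in\mathcal W_K$, or $\infty$ if there is none. Define

$$\Gamma(u)=\min\big\{K(u),\ \mathrm{Bur}(u)^{2/3}T^{1/3},\ \mathrm{Bur}(u)\sqrt n\big\}.$$

**Theorem 3.4 (Adaptive).** For every $\eta\in[0,1]$ there is an algorithm, given neither $K$ nor $D$, such that for all $u\in\mathcal X$ and $t\le T$,

$$\eta\,\mathrm{Reg}_t(u)+\|b_t\|_\infty\le\tilde O\big(\sqrt T+\Gamma(u)\big).$$

The proof is in Appendix B. The theorem applies in particular to the best point of $\mathcal C_T$.

**Corollary 3.5.** Suppose that the learner knows $x^\circ\in\mathcal X$ and $\gamma\in(0,1]$ with $g_t(x^\circ)\le-\gamma$ for all $t$. Then it can guarantee:

- **(regret)** $\mathrm{Reg}_T(u)\le\tilde O\big((\sqrt T+\Gamma(u))/\gamma\big)$ for all $u\in\mathcal X$;
- **(feasibility)** $\sum_{t=1}^Tg_t(x_t)\le0$.

*Proof.* Use Theorem 3.4 with $\eta=\gamma/2$ until the first $\tau\ge0$ with $\|b_\tau\|_\infty+2>\gamma(T-\tau)$. Play $x^\circ$ after round $\tau$.

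We have $\|b_\tau\|_\infty\le\gamma(T-\tau)$. This is clear for $\tau=0$, and otherwise follows from

$$\|b_\tau\|_\infty\le\|b_{\tau-1}\|_\infty+1\le\gamma(T-\tau+1)-1.$$

The remaining rounds therefore cancel the violation. They add at most $2(T-\tau)$ to the regret, so

$$\mathrm{Reg}_T(u)\le\frac2\gamma\big(\eta\,\mathrm{Reg}_\tau(u)+\|b_\tau\|_\infty+2\big).\qquad∎$$

## 4 Lower Bounds

Let $\mathcal X$ be the unit ball. Regret $\Omega(\sqrt T)$ is unavoidable even when $g_t\equiv0$ (Hazan, 2016). We show that the other terms are unavoidable as well, already with one affine constraint.

**Theorem 4.1 (Lower Bounds).** Let $m=1$ and $2\le K,D\le T$. Consider any algorithm, which may be randomized and may see past functions in full. In each of the two cases below, there are a fixed sequence of affine functions satisfying Assumption 1.1 and a point $u\in\mathcal C_T$ such that

$$\mathbb E\Big[\mathrm{Reg}_T(u)+\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big]\ge\begin{cases}K/16,&\text{with }u\in\mathcal W_K,\\[2pt] \frac1{32}\min\{D\sqrt n,\ D^{2/3}T^{1/3}\},&\text{with }u\in\mathcal U_D.\end{cases}$$

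With two constraints and no costs, half of each bound holds for $\mathbb E\,\mathrm{Vio}_T$.

*Proof.* Fix positive integers $k\le n$ and $h$ with $2hk\le T$.

**The price.** Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Let

$$\lambda_0=\tfrac12,\qquad \varepsilon_j=\frac{\lambda_{j-1}(1-\lambda_{j-1})}{\sqrt k},\qquad \lambda_j=\lambda_{j-1}+\sigma_j\varepsilon_j.$$

Then $(\lambda_j)$ is a martingale in $[0,1]$. Since $\varepsilon_j^2\le1/(16k)$, each $\lambda_j$ has variance at most $1/16$. Hence

$$\mathbb E\,\varepsilon_j=\frac{1/4-\mathrm{Var}(\lambda_{j-1})}{\sqrt k}\ge\frac3{16\sqrt k}.$$

**The sequence.** There are $k$ phases of $2h$ rounds each, followed by zero functions. In the first half of phase $j$, $g_t(x)$ is the $j$th coordinate of $x$. In the second half, $g_t$ is the constant $\sigma_j/\sqrt k$. Throughout the phase, $f_t=-\lambda_{j-1}g_t$.

**The benchmark.** Let $u=-(\sigma_1,\dots,\sigma_k,0,\dots,0)/\sqrt k$. Both $g_t(u)$ and $f_t(u)$ sum to zero over every phase. Their partial sums have absolute value at most $h/\sqrt k$. Thus $u\in\mathcal C_T$, $\mathrm{Bur}(u)\le2h/\sqrt k$ and $\mathrm{Reg}_T(u)=\sum_tf_t(x_t)$.

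**The learner.** In phase $j$,

$$f_t(x_t)+\lambda_kg_t(x_t)=(\lambda_k-\lambda_{j-1})\,g_t(x_t).$$

In the first half, $x_t$ depends only on $\sigma_1,\dots,\sigma_{j-1}$ and the learner's own randomness, so the expectation is zero. In the second half, the expectation is $\mathbb E\,\varepsilon_j/\sqrt k\ge3/(16k)$. Summing over all rounds gives

$$\mathbb E\Big[\sum_tf_t(x_t)+\lambda_k\sum_tg_t(x_t)\Big]\ge\frac{3h}{16}.\tag{7}$$

Since $\lambda_k\in[0,1]$, the quantity in the theorem is at least $3h/16$ for some fixed choice of signs.

**The parameters.** For windows, take $k=1$ and $h=\lfloor K/2\rfloor\ge K/3$. Then $u\in\mathcal W_K$ and $3h/16\ge K/16$.

For bursts, take $k=\lfloor\min\{n,(T/D)^{2/3}\}\rfloor$ and $h=\lfloor D\sqrt k/2\rfloor$. Then $2hk\le Dk^{3/2}\le T$ and $u\in\mathcal U_D$. Moreover,

$$\frac{3h}{16}\ge\frac{3D\sqrt k}{64}\ge\frac3{64\sqrt2}\min\{D\sqrt n,\ D^{2/3}T^{1/3}\},$$

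and $3/(64\sqrt2)>1/32$.

For the last assertion, treat $f_t$ as a second constraint. The point $u$ stays in the same benchmark set, and the bracket in (7) is at most $2\,\mathrm{Vio}_T$. ∎

For fixed $m$, Theorem 2.1 with $\eta=1$ and Theorem 4.1 determine the minimax value of $\mathrm{Reg}_T(u)+\|b_T\|_\infty$ up to constants. It is $\Theta(\sqrt T+K)$ for windows. It is $\Theta(\sqrt T+D^{2/3}T^{1/3})$ for bursts when $n\ge(T/D)^{2/3}$. For smaller $n$, Theorem 3.1 is within a factor $O(\sqrt{\log T})$ of the lower bound.

## 5 Examples and Broader Impact

The results are theoretical, but their conditions are easy to check in resource allocation. The costs are adversarial in all three examples.

**Periodic load.** If the constraints have a period $K$ that divides $T$, then $\mathcal W_K=\mathcal C_T$. Theorem 3.2(a) gives regret $7\sqrt T$ against $\mathcal C_T$ with violation $\tilde O(\sqrt T+K)$, in any dimension.

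**Averages that settle.** Write $\bar g_t=\frac1t\sum_{s\le t}g_s$. Suppose that the best point $u$ of $\mathcal C_T$ satisfies $\|\bar g_t(u)-\bar g_T(u)\|_\infty\le c/\sqrt t$ for all $t$, where $c$ is a known constant. Every interval sum is a difference of two partial sums, so $\mathrm{Bur}(u)\le2c\sqrt T$. Theorem 3.2(c) gives regret $7\sqrt T$ against $\mathcal C_T$ with violation $\tilde O(\sqrt{nT})$. Unlike the polyhedral condition of Kolev et al. (2023), this condition concerns one point and does not involve the learner.

**Corrupted random load.** Fix $u$ with $|g_{t,i}(u)|\le1$. Suppose that $\sum_t[\mathbb E(g_{t,i}(u)\mid\text{past})]_+\le C$ almost surely for each $i$. Azuma's inequality and a union bound give $\mathrm{Bur}(u)\le C+\tilde O(\sqrt T)$ with probability at least $1-1/T$. Theorem 3.4 then gives the bound $\tilde O(\sqrt n(\sqrt T+C))$ without knowledge of $C$. For i.i.d. constraints under Slater's condition, Yu et al. (2017) avoid the factor $\sqrt n$.

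## 6 Conclusion

We determined, up to logarithmic factors, the cost of competing with decisions that are feasible only on average. It is $\sqrt T+K$ for windows of length $K$, and $\sqrt T+\min\{D^{2/3}T^{1/3},D\sqrt n\}$ for bursts of size $D$. All upper bounds come from penalizing the learner's backlog relative to that of a candidate decision.

RBL solves a convex program over $\mathcal X$ in each round, and we do not analyze the running time of its entropic variant. We do not know whether local updates such as the velocity projection of Kolev et al. (2023) can attain the same rates.

## Appendix A: Proof of Theorem 3.1

**A comparison distribution.** Fix $u\in\mathcal U_D$. Let $\pi_u$ be uniform on $(1-\frac1T)u+\frac1T\mathcal X$. Then

$$\mathrm{KL}(\pi_u\|\pi_0)\le n\ln T,\qquad \|\bar\pi_u-u\|\le2/T.$$

For $x$ in the support of $\pi_u$ and any interval $I$, convexity gives

$$\sum_{s\in I}\hat g_s(x)\le\sum_{s\in I}g_s(x)\le D+|I|/T\le D+1.$$

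So $\pi_u\in\mathcal P_t$ for every $t$.

The distributions on a compact set form a weakly compact set. Relative entropy is weakly lower semicontinuous, and the other terms in (6) are weakly continuous. Hence a maximizer exists.

**Concavity.** Let $\pi,\pi'\in\mathcal P_t$ and $\pi_\alpha=(1-\alpha)\pi+\alpha\pi'$. Pinsker's inequality, $\mathrm{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$, gives

$$\begin{aligned}(1-\alpha)\mathrm{KL}(\pi\|\pi_0)+\alpha\,\mathrm{KL}(\pi'\|\pi_0)-\mathrm{KL}(\pi_\alpha\|\pi_0)&=(1-\alpha)\mathrm{KL}(\pi\|\pi_\alpha)+\alpha\,\mathrm{KL}(\pi'\|\pi_\alpha)\\&\ge\tfrac12\alpha(1-\alpha)\|\pi-\pi'\|_1^2.\end{aligned}$$

We also have $\|\mathbb E_\pi q_t-\mathbb E_{\pi'}q_t\|_\infty\le(D+1)\|\pi-\pi'\|_1$. By Claim 2.2 ii), the function $\alpha\mapsto\varphi(b_t-\mathbb E_{\pi_\alpha}q_t)$ has second derivative at most $\theta\|\pi-\pi'\|_1^2$. It therefore lies below its chord by at most $\frac\theta2\alpha(1-\alpha)\|\pi-\pi'\|_1^2$.

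So the sum of the two middle terms in (6) is concave. The first term is affine, and the last makes $\Phi_t$ at least $\rho$-strongly concave for the seminorm $\|\bar\pi-\bar\pi'\|$.

**One round.** Jensen's inequality gives $\mathbb E_\pi q_t\ge[\mathbb E_\pi q_{t-1}+\hat g_t(\bar\pi)]_+$. Using $[a]_+-[a']_+\le[a-a']_+$, we obtain

$$[b_t-\mathbb E_\pi q_t]_+\le\big[b_{t-1}-\mathbb E_\pi q_{t-1}+J_t(x_t-\bar\pi)\big]_+.\tag{8}$$

Thus $\Phi_t(\pi)\le\Phi_{t-1}(\pi)+(1+\eta)\|\bar\pi-\bar\pi_t\|$. Since $\Phi_0\le0$ and the sets $\mathcal P_t$ decrease, Lemma 2.3 gives $\Phi_t(\pi_u)\le2\rho$, exactly as in (5).

**Conclusion.** At $\pi_u$, the cost term is at least $\eta\,\mathrm{Reg}_t(u)-2\eta$. The penalty is at least $\|b_t\|_\infty-(D+1)-R\ln(2m)$. Our parameters satisfy $R\ln(2m)=\theta n\ln T=Z$ and $\eta\le\rho$. Therefore

$$\eta\,\mathrm{Reg}_t(u)+\|b_t\|_\infty\le3\rho+2\eta+(D+1)+2Z\le7\rho.\qquad∎$$

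## Appendix B: Proof of Theorem 3.4

We combine the algorithms of Theorem 3.2 by applying the relative backlog construction once more.

### B.1 The Experts

Run choice (a) for each $K\in\{1,\dots,T\}$, and choices (b) and (c) for each $D\in\{0,\dots,T\}$. This gives $N=3T+2$ experts. Expert $j$ has parameter $\rho_j$ and proposes $x_t^j$. For a probability vector $p$, write $x_t(p)=\sum_jp_jx_t^j$.

The learner plays $x_t=x_t(p_t)$, with $p_t$ defined below. It then gives every expert the cost $x\mapsto\nabla_t^\top x$ and the constraints $\hat g_t$, linearized at $x_t$. These functions satisfy Assumption 1.1.

Let $b_0^j=0$ and $b_t^j=[b_{t-1}^j+\hat g_t(x_t^j)]_+$, and put

$$B_j=\min\{T,\ 11\rho_j\log_2(4T)\}\ge\sqrt T.$$

Expert $j$ is *active* at time $t$ if $\|b_s^j\|_\infty\le B_j$ for all $s\le t$.

**Claim B.1.** For every $u\in\mathcal X$, some expert $j$ is always active and satisfies

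$$B_j=\tilde O\big(\sqrt T+\Gamma(u)\big),\qquad \sum_{s\le t}\nabla_s^\top(x_s^j-u)\le7\sqrt T\quad\text{for all }t.$$

*Proof.* If $\mathrm{Bur}(u)<1$, take choice (b) with $D=1$. Otherwise, take the choice that attains the minimum in $\Gamma(u)$, with $K=K(u)$ or $D=\lceil\mathrm{Bur}(u)\rceil$. Since $\hat g_t\le g_t$, the point $u$ belongs to this expert's benchmark set. Theorem 3.2 holds for every input sequence, so it applies to this expert. A backlog never exceeds $T$, so the cap in $B_j$ does not deactivate it. ∎

### B.2 The Weights

Let $r=3+\ln m$. For $W\in\mathbb R^m$ and $\beta>0$, define

$$\psi(W,\beta)=\Big(\beta^r+\sum_i[W_i]_+^r\Big)^{1/r}.$$

Let $\Delta_t$ be the set of probability vectors supported on the experts that are active at time $t$. These sets decrease, and they are nonempty by Claim B.1. We choose $p_t$ to maximize $\Phi_{t-1}$ over $\Delta_{t-1}$, where

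$$\Phi_t(p)=\eta\sum_{s\le t}\nabla_s^\top\big(x_s-x_s(p)\big)+\psi\Big(b_t-\sum_jp_jb_t^j,\ \sum_jp_jB_j\Big)-9r\sum_jB_jp_j\ln(NB_jp_j),$$

with the convention $0\ln0=0$.

**Claim B.2.** The function $\Phi_t$ is $3\sqrt T$-strongly concave on $\Delta_t$ for $\|\cdot\|_1$.

*Proof.* On $\mathbb R^{m+1}$ we have $\|\cdot\|_r\le e\|\cdot\|_\infty$. Write $z=(W,\beta)$. Differentiation and Hölder's inequality bound the second derivative of $\psi$ in a direction $\xi$ by

$$(r-1)\psi^{1-r}\sum_i[z_i]_+^{r-2}\xi_i^2\le\frac{(r-1)\|\xi\|_r^2}\psi\le\frac{8r\|\xi\|_\infty^2}\beta.$$

Take $p$ in the relative interior of $\Delta_t$, and let $\beta=\sum_jp_jB_j$. A direction $\delta$ within $\Delta_t$ moves the argument of $\psi$ in a direction $\xi$ with

$$\|\xi\|_\infty^2\le\Big(\sum_jB_j|\delta_j|\Big)^2\le\beta\sum_j\frac{B_j\delta_j^2}{p_j}.$$

Here the sums run over active experts, and the second step is Cauchy–Schwarz. The second derivative of $\Phi_t$ is therefore at most

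$$(8r-9r)\sum_j\frac{B_j\delta_j^2}{p_j}\le-3\sqrt T\,\|\delta\|_1^2.$$

Strong concavity extends to the boundary by continuity. ∎

### B.3 Concluding the Proof

For $z\ge0$ we have

$$z\big(1-9r\ln(Nz)\big)\le9rz\big(1-\ln(Nz)\big)\le9r/N.$$

Summing this over $z=B_jp_j$ gives $\Phi_0\le9r$.

The argument for (8) gives

$$\Big[b_t-\sum_jp_jb_t^j\Big]_+\le\Big[b_{t-1}-\sum_jp_jb_{t-1}^j+J_t\big(x_t-x_t(p)\big)\Big]_+.$$

The function $\psi$ is nondecreasing in $[W]_+$ and $e$-Lipschitz for $\|\cdot\|_\infty$. Also $\|x_t-x_t(p)\|\le\|p-p_t\|_1$ and $\eta+e\le4$. Hence

$$\Phi_t(p)\le\Phi_{t-1}(p)+4\|p-p_t\|_1.$$

Lemma 2.3 and Claim B.2 yield

$$\max_{\Delta_t}\Phi_t\le9r+\frac{16T}{6\sqrt T}\le9r+3\sqrt T.$$

Evaluate this bound at the unit vector of the expert $j$ from Claim B.1. At that vector, $\psi\ge\|b_t\|_\infty-B_j$. Adding $\eta$ times the expert's regret bound gives

$$\eta\,\mathrm{Reg}_t(u)+\|b_t\|_\infty\le9r+10\sqrt T+B_j+9rB_j\ln(NB_j).$$

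Since $N=3T+2$ and $B_j\le T$, the right side is $\tilde O(\sqrt T+\Gamma(u))$. ∎
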